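# The Price of an Unknown Boundary: Minimax Regret for Piecewise Smooth Bandits Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bandits are often applied to objectives that jump, and the optimum may sit on a jump. Guarantees that treat jumps as a lower-order cost typically assume that they are large enough to detect. We determine the minimax regret exponent without that assumption. The reward lives on the $d$-dimensional torus and is $C^\beta$ on both sides of an unknown nonsingular $C^\beta$ hypersurface, for any $d\ge1$ and any known $\beta\ge2$. The exponent is the larger of the smooth exponent $\frac{d+\beta}{d+2\beta}$ and a new one, equal to $\frac{d+3}{d+7}$ for $d\le5$ and $\frac{2\beta+d-5}{3\beta+d-5}$ for $d\ge5$. An unknown boundary therefore leaves the exponent unchanged in every dimension when $\beta\le5$. For $d\ge2$, however, no amount of smoothness brings the exponent down to $1/2$. The penalty disappears if the jumps have a known positive margin, or if only the final recommendation is scored. The results concern regret and samples, and we make no claim about computation.

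## 1 Introduction

A smoothness prior lets a bandit algorithm judge a whole region from a few evaluations. That judgment can be wrong near a discontinuity, and good decisions often lie just on the right side of a threshold. Jerge and Jana (2026) study this problem on trees. They flag cells that violate the prior and obtain the smooth regret rate plus a logarithmic term per discontinuity. Their bound is conditional on successful detection, which they secure by assuming that every violation clears a fixed margin.

In two or more dimensions a discontinuity is a surface, and the jump across it can be arbitrarily small. Finding a small jump may require many samples in places where the reward is poor. This leads to the question studied here: what does an unknown boundary cost when nothing guarantees that it can be detected?

**Contributions.** We answer this for rewards on the torus whose pieces and boundary have known smoothness $\beta\ge2$, where the boundary has no corners or crossings.

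First, we identify a new source of regret, a small jump on a region that barely touches a ridge of the reward (Proposition 2). Second, we build a cell certificate that needs no margin (Proposition 1). Third, we use it to match the lower bound in the exponent for every $d$ and $\beta$ (Theorem 1). The same certificate gives the smooth rates under a margin and for pure exploration (Theorem 2).

**Overview of the rates.** The smooth exponent $\frac{d+\beta}{d+2\beta}$ is correct up to a critical smoothness and incorrect beyond it.

| Dimension | Smooth exponent holds exactly for | Exponent beyond that range |
|---|---|---|
| $1$ | all $\beta\ge2$ | not applicable |
| $2$ | $\beta\le8$ | $5/9$ |
| $3$ | $\beta\le6$ | $3/5$ |
| $4$ | $\beta\le16/3$ | $7/11$ |
| $d\ge5$ | $\beta\le5$ | $\frac{2\beta+d-5}{3\beta+d-5}$ |

To our knowledge, the best bound previously available for this class was $\widetilde O(n^{(d+1)/(d+2)})$, from uniform discretization.

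## 2 Background

**Smooth continuum-armed bandits.** For Lipschitz rewards the minimax exponent is $\frac{d+1}{d+2}$ (Kleinberg, 2004; Bubeck et al., 2011). Local polynomial models improve it to $\frac{d+\beta}{d+2\beta}$ for globally $C^\beta$ rewards (Liu et al., 2021). The corresponding optimization error is $n^{-\beta/(2\beta+d)}$, up to logarithms (Wang et al., 2018). The higher-order bounds use a polynomial approximation that is valid on every cell, and a boundary destroys it.

**Probes and margins.** In the regret problem of Jerge and Jana, the learner selects a cell and receives the reward of a random leaf in it. Such a probe is a randomized point evaluation, so our lower bounds cover it. Their margin concerns the spread of values within a cell. Its counterpart here is a lower bound on the height of the jump.

## 3 Theory

The algorithm repeatedly decides whether any point comes close to a known upper bound on the reward. Section 3.2 reduces regret minimization to this decision, Section 3.3 makes it on one cell, and Section 3.4 states the resulting rates.

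### 3.1 Notation and Preliminaries

**The structure.** Fix $d\ge1$, $\beta\ge2$ and $L\ge1$, and put $k=\lceil\beta\rceil-1$. We write $\|f\|_\beta\le L$ if all partial derivatives of orders $0,\dots,k$ are bounded by $L$ and those of order $k$ are $(\beta-k)$-Hölder with constant $L$.

The class $\mathcal F$ consists of the rewards $\mu:\mathbb T^d\to[0,1]$, on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, of the form

$$
\mu=g_+\mathbf 1\{\psi\ge0\}+g_-\mathbf 1\{\psi<0\},\qquad
\|g_\pm\|_\beta,\ \|\psi\|_\beta\le L,\qquad |\psi|+|\nabla\psi|\ge1/L .
$$

The boundary $\{\psi=0\}$ may be empty or have several components. For $\Gamma>0$, the subclass $\mathcal F_\Gamma$ also requires $|g_+-g_-|\ge\Gamma$ on the boundary.

**Feedback and objectives.** The learner knows $d,\beta,L$ and the horizon $n\ge2$. In round $t$ it chooses $x_t$ and observes $\mu(x_t)$ plus independent standard Gaussian noise. With $\mu^\star=\sup\mu$, the regret is $R_n=\mathbb E\sum_{t\le n}(\mu^\star-\mu(x_t))$. The simple regret of a final recommendation $\hat x$ is $\mathbb E[\mu^\star-\mu(\hat x)]$.

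**Constants.** Positive constants $c,C$ depend only on $d,\beta,L$, unless a subscript indicates more. Given $\gamma>0$, we choose $\theta>0$ small in terms of $\gamma$. We then choose $\eta>0$ small in terms of $\theta$, with $1/\eta$ an integer. The symbol $\lesssim$ hides factors depending on $d,\beta,L,\gamma$ and powers of $\log n$.

For a cube $Q$ with center $x_Q$ and side $r$, the concentric cube of side $25dr$ is $Q^+$.

### 3.2 The Bracketing Algorithm

The algorithm keeps a point $\hat x$ and numbers $u,\varepsilon$ satisfying

$$u-\varepsilon\le\mu(\hat x)\le\mu^\star\le u .$$

Initially $u=\varepsilon=1$. Write $\Delta=u-\mu\ge0$. Each phase ends in one of two ways.

- It finds a point with $\Delta\le\varepsilon/2$, which becomes $\hat x$.
- It certifies that $\Delta>\varepsilon/4$ everywhere, and lowers $u$ by $\varepsilon/4$.

In both cases the invariant holds with $\varepsilon$ replaced by $3\varepsilon/4$.

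**Queries.** A threshold $\tau\ge4\varepsilon/\eta$ sets the required accuracy through the nondecreasing function

$$\omega(y)=\varepsilon\ \text{ for } y\le\tau,\qquad \omega(y)=y\ \text{ for } y>\tau .$$

A *query* at $x$ samples $x$ repeatedly. After $N$ samples with mean $\bar Y$, it forms the interval $u-\bar Y\pm\sqrt{2\log(2n^3)/N}$, rounded outward to multiples of $\eta\varepsilon/4$. It stops when the length is at most $\eta$ times the value of $\omega$ at the left endpoint. Any two numbers $y,y'$ in the returned interval then satisfy

$$|y-y'|\le\eta\,\omega(y).\tag{1}$$

The query is a *hit* if the right endpoint is at most $\varepsilon/2$. A hit ends the phase.

With probability at least $1-1/n$, every interval contains the corresponding $\Delta(x)$. We work on this event throughout. Its complement adds at most $1$ to the regret.

A query takes $\lesssim\varepsilon^{-2}$ samples, and $\lesssim\Delta(x)^{-2}$ samples if $\Delta(x)>2\tau$. Each sample has regret at most $\Delta(x)$. Hence

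$$\text{the regret of one query is }\lesssim\tau/\varepsilon^2.\tag{2}$$

**A phase.** Let $\rho\le\eta^2$ be the largest power of $1/2$ such that $C\rho^\beta\le\eta\varepsilon$. Here $C$ is chosen so that, for cubes of side at most $\rho$, every function of norm at most $L+2$ is within $\eta\varepsilon$ of its degree-$k$ Taylor polynomial on $Q^+$. Thus $\rho$ has order $\varepsilon^{1/\beta}$.

Partition the torus into cubes of side $\rho$ and run $\mathrm{Test}(Q,\tau_0)$ on each. The threshold is $\tau_0=2A\varepsilon$, for a large constant $A$ fixed in Appendix B. If a test fails:

- for $d\le5$, split the cube into $2^d$ children and test each with threshold $\tau_0$;
- for $d>5$, test the same cube with twice the threshold.

Continue until there is a hit or the cleared cubes cover the torus.

### 3.3 Certifying a Cell from Data

**Challengers.** Let $Q$ have side $r\le\rho$. A *hypothesis* $h$ consists of functions $a,b,\phi$ on $Q^+$, each of norm at most $L+2$, and a function $\Delta_h\ge0$. We require $|\nabla\phi(x_Q)|\ge1/(2L)$. The function $\Delta_h$ equals $a$ where $\phi>0$, equals $b$ where $\phi<0$, and equals one of the two at each zero of $\phi$.

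A *challenger* is a pair $(h,X)$ with

$$X\in Q,\qquad \phi(X)\ge c_0\varepsilon,\qquad a(X)\le\varepsilon/3,$$

where $c_0$ is a small constant. It is *alive* while $\Delta_h$ lies in every interval returned during the current test. The test tries to eliminate challengers.

**Three kinds.** The test works on convex bodies $K\subseteq Q$. By John's theorem (John, 1948), each has affine coordinates in which $B(0,1)\subseteq K\subseteq B(0,d)$. In these coordinates let $\Omega=B(0,20d)$, which lies in $Q^+$, and let $m_h=|\nabla\phi(0)|$. A challenger with $X\in K$ is

- *parallel* if $m_h\le r^2/\eta$;
- *flat* if it is not parallel and $\sup_\Omega|a|\le\tau$;
- *steep* otherwise.

A *group* is a set of challengers, together with a vector $v$ and a number $R>0$, such that any two members $(h,X)$ and $(h',X')$ satisfy

$$\phi'(X+v)\ge0,\qquad R\le\partial_v\phi'\le1.05R\ \text{ on }X+[-1,3]v.\tag{3}$$

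Lemma 1 divides the parallel and the flat challengers into few groups.

**Algorithm 1: $\mathrm{Test}(Q,\tau)$.** Put $J=\lceil\log_2(1/(\eta\varepsilon))\rceil$. The round limit $T$ and depth limit $H$ are fixed in Appendix A. Start with $K=Q$ at depth $0$, and process each body of positive volume and depth less than $H$ as follows.

1. Query all points of $\eta\mathbb Z^d\cap\Omega$.
2. Run up to $T$ rounds for each parallel or flat group. A round selects an alive member $(h,X)$ and queries $X+2^{-j}tv$ for all $0\le j\le J$ and $t\in\eta\mathbb Z\cap[-1,3]$. If a member is alive after $T$ rounds, return *fail*.
3. Cover the points $X$ of the alive steep challengers by at most three slabs of width $2\theta$, in the coordinates of $K$. Their intersections with $K$ are its children. If no such cover exists, return *fail*.

If all bodies are processed, return *clear*. The rounded answers form a countable set, so all these selections are measurable.

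**Proposition 1.** *The test has the following properties.*

*(a) It makes $\lesssim\varepsilon^{-\gamma}\log(1/r)$ queries.*

*(b) If cleared cubes partition the torus, then $\Delta>\varepsilon/4$ everywhere.*

*(c) It does not fail if either of the following conditions holds.*

- *(C1) At each point of $Q^+$, $\Delta$ equals one of two functions of norm at most $L+2$. Each of them is within $\eta\tau$ of a polynomial of degree at most three on $Q^+$. Each is also within $\eta\tau$ of an affine function on every segment in $Q^+$ of length at most $r^2/\eta^2$.*
- *(C2) The boundary misses $Q^+$, and $\inf_{Q^+}\Delta\ge\frac12\sup_{Q^+}\Delta>2\varepsilon$.*

*Remark.* Degree three enters through one fact: the zeros of a nonzero cubic that are local minima all lie in one hyperplane. This fails for the quartic $(|x|^2-1)^2$. Relative accuracy therefore suffices to localize the optimum down to reward gaps of order $r^4$. Only points with smaller gaps need to be measured to accuracy $\varepsilon$.

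### 3.4 Guarantees

Define

$$
D_{\rm jump}=\begin{cases}(d-1)/4,&d\le5,\\ 1+(d-5)/\beta,&d\ge5,\end{cases}
\qquad D=\max\{d/\beta,\ D_{\rm jump}\}.
$$

**Theorem 1.** *Let $d\ge1$ and $\beta\ge2$. For every $\gamma>0$ there is an algorithm with*

$$\sup_{\mu\in\mathcal F}R_n\le C_\gamma\,n^{\frac{D+1}{D+2}+\gamma}.$$

*If $L\ge L_0(d,\beta)$ and $n$ is large, every algorithm has $\sup_{\mu\in\mathcal F}R_n\ge c\,n^{\frac{D+1}{D+2}}$.*

The lower bound is contained in the next statement.

**Proposition 2.** *Let $L\ge L_0(d,\beta)$ and let $n$ be large. Every algorithm has worst-case regret at least*

*(a) $c\,n^{(d+\beta)/(d+2\beta)}$ on the members of $\mathcal F$ with empty boundary, where its worst-case simple regret is also at least $c\,n^{-\beta/(2\beta+d)}$;*

*(b) $c\,n^{(D_{\rm jump}+1)/(D_{\rm jump}+2)}$ on $\mathcal F$, if $d\ge2$;*

*(c) $c\,n^{\min\{(d+3)/(d+7),\,2/3\}}$, if $d\ge2$, even on a known analytic reward plus a constant jump on a ball of unknown position.*

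*Remark.* The hard reward has a quadratic ridge along a hyperplane and a small bonus on a ball tangent to the ridge. A sample at distance $y$ from the ridge costs about $y^2$. It lies in the ball for a fraction of about $y^{(d-1)/2}$ of the possible positions. Below dimension five it is cheaper to search near the ridge, and above dimension five it is cheaper to move away.

**Theorem 2.** *Let $d\ge1$ and $\beta\ge2$.*

*(a) For every fixed known $\Gamma>0$, regret $\widetilde O(n^{(d+\beta)/(d+2\beta)})$ is achievable uniformly on $\mathcal F_\Gamma$.*

*(b) Simple regret $\widetilde O(n^{-\beta/(2\beta+d)})$ is achievable uniformly on $\mathcal F$.*

By Proposition 2(a), both rates are optimal up to logarithms when $L\ge L_0$. The new exponent thus arises only when jumps can be small and exploration is charged.

## 4 Related Work

**Piecewise rewards.** Balcan et al. (2018) handle piecewise Lipschitz rewards whose discontinuities are dispersed across rounds, whereas our boundary stays fixed. Bacchiocchi et al. (2025) obtain square-root regret without a margin for one-dimensional piecewise linear rewards with monotone jumps. Castro et al. (2005) study adaptive sampling near a boundary for function estimation, where poor locations cost nothing extra.

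**Learning the structure.** Slivkins (2011) and Bull (2015) estimate the variation within cells from random samples, under conditions that make it visible. Sunkara and Tripathy (2025) learn the partition for multi-index objectives. We assume $\beta$ is known because cost-free adaptation is already impossible for continuous rewards (Locatelli and Carpentier, 2018).

**Sources of the techniques.** The volume argument in Lemma 3 is a form of the eluder argument of Russo and Van Roy (2013). The local scale in Appendix B and the role of fourth derivatives of nonnegative functions follow ideas of Fefferman and Phong (1978). Informative but costly actions also produce an $n^{2/3}$ rate in sparse linear bandits (Hao et al., 2020). Appendix C uses the standard bandit change-of-measure argument.

## 5 Discussion

For rewards with smooth boundaries, the margin can be removed without changing the regret exponent exactly in the range shown in Section 1. Outside that range, arbitrarily small jumps cost a polynomial factor. The analysis does not cover corners, boundaries that meet the edge of the domain, or boundaries rougher than the pieces. Removing the factor $n^\gamma$ and implementing the certificate efficiently remain open.

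## Appendix A. Analysis of the Certificate

### A.1 Groups and Extrapolation

The gradient of $\phi$ is Lipschitz, and the linear part of the map from the coordinates of $K$ to the original ones has norm at most $Cr$. So, in the coordinates of $K$,

$$|\nabla\phi-\nabla\phi(0)|\le Cr^2\quad\text{on }\Omega.\tag{4}$$

At the root $K=Q$, we have $m_h\ge cr>r^2/\eta$, because $r\le\eta^2$. No challenger is parallel there.

**Lemma 1.** *The parallel challengers at $K$ split into $O(1)$ groups, with $|v|=r^2/(4\eta^2)$ in the original coordinates. Any set of nonparallel challengers splits into $O(\log(1/r))$ groups with $K+[-1,3]v\subseteq\Omega$.*

*Proof.* Sort the parallel challengers by their original gradient at $x_Q$, to a small constant accuracy. Each class then has a unit vector $e$ and a number $R_0\ge c$ with $R_0\le\partial_e\phi\le1.05R_0$ on $Q^+$. Every member has $\phi>0$ somewhere in $K$, so (4) gives $\phi\ge-Cr^2/\eta$ on $K$. For small $\eta$, the vector $v=r^2e/(4\eta^2)$ satisfies (3).

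For nonparallel challengers use the coordinates of $K$, where $r^2\le m_h\le Cr$. Sort them so that in each class $\nabla\phi(0)$ is within $m/1000$ of a common vector $me$, with $|e|=1$. By (4), $\nabla\phi$ is within $m/100$ of $me$ on $\Omega$. Hence $\phi\ge-2.02dm$ on $K$, and $v=5de$ satisfies (3). ∎

**Lemma 2.** *Let $f,f'$ have norm at most $L+2$ on $Q^+$, and let $\xi\ge\eta\varepsilon$.*

*(i) Suppose $|f-f'|\le\xi$ at half or more of the points of $\eta\mathbb Z^d$ in a ball of radius $\theta/8$ in $\Omega$. Then $\sup_\Omega|f-f'|\le C_\theta\xi$.*

*(ii) Let $I=x+[-Z,3Z]v\subseteq Q^+$. Suppose $|f-f'|\le\xi$ at half or more of the points $x+Ztv$, where $t\in\eta\mathbb Z$ ranges over a subinterval of $[-1,3]$ of length at least $1/40$. Then $\sup_I|f-f'|\le C\xi$.*

*Proof.* Replacing $f-f'$ by its Taylor polynomial $P$ changes values by at most $2\xi$. Normalize $\sup_\Omega|P|=1$. By compactness there is $s>0$, independent of $P$ and $\eta$, such that $\{|P|\le2s\}$ fills less than a quarter of any ball of radius $\theta/8$ in $\Omega$.

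Normalized polynomials are uniformly Lipschitz. For small $\eta$, fewer than half of the grid points in the ball can therefore have $|P|\le s$. Undoing the normalization gives $s\sup_\Omega|P|\le3\xi$, which proves (i). Part (ii) is the same argument in one variable. ∎

### A.2 Eliminating a Group

**Lemma 3.** *Take $T=\lceil C\log(2/(\eta\varepsilon))\rceil$ with $C$ large. A flat group produces a hit or loses all its alive members within $T$ rounds. Under (C1), so does a parallel group.*

*Proof.* Suppose that $T$ rounds occur without a hit. Let $(h_t,X_t)$ be the member selected in round $t$, with functions $a_t,b_t,\phi_t,\Delta_t$.

**Step 1: One hypothesis is controlled by the later ones.** Let $w_t\in\mathbb R^m$ list the Taylor coefficients of $a_t$ and $\phi_t$ at $x_Q$. Both $m$ and $|w_t|$ are bounded by constants. Let $W_t$ be the convex hull of $B(0,\eta\varepsilon)$ and the vectors $\pm(w_s-w_T)$ for $s>t$.

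If $w_t-w_T\notin2W_t$, then $W_{t-1}$ contains the disjoint sets $W_t$ and $\frac34(w_t-w_T)+\frac14W_t$. Its volume is then at least $1+4^{-m}$ times that of $W_t$. All these volumes lie between $c(\eta\varepsilon)^m$ and $C$. So some $t<T$ has $w_t-w_T\in2W_t$.

Fix this $t$ and put $x=X_t$. For $f=a$ and for $f=\phi$,

$$|f_t(x)-f_T(x)|\le2\max_{s>t}|f_s(x)-f_T(x)|+C\eta\varepsilon.\tag{5}$$

From now on, $s$ ranges over $t<s\le T$. Each $h_s$ is consistent with all answers of round $t$.

**Step 2: The later hypotheses agree about their good piece.** Let $z_s$ be the least $z\ge0$ with $\phi_s(x+zv)\ge0$. By (3), $z_s\le1$. Put $z=\max_s z_s$, and let $Z$ be the least power of two that is at least $\max(z,2^{-J})$. Define

$$I=x+[-Z,3Z]v,\qquad \sigma=\max_s\sup_I|a_s|,\qquad \xi=\eta\,\omega(\sigma).$$

On $x+(Z,3Z]v$, every $\Delta_s$ equals $a_s$. By (1) and Lemma 2, $|a_s-a_T|\le C\xi$ on $I$. Since $0\le a_t(x)\le\varepsilon/3$, inequality (5) gives

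$$|a_s(x)|\le\varepsilon/3+C\xi\quad\text{for all }s.\tag{6}$$

**Step 3: We have $z>2^{-J}$.** Otherwise $I$ has length at most $C\eta\varepsilon$, so $\sigma\le\varepsilon/3+C\xi$. If $\sigma>\tau$, then $\xi=\eta\sigma\ge\varepsilon$, and this would give $\sigma\le C\eta\sigma$. That is false for small $\eta$.

Thus $\xi=\eta\varepsilon$ and $\Delta_T(x+2Zv)\le\varepsilon/3+C\eta\varepsilon$. The query at $x+2Zv$ was then a hit, a contradiction. It follows that $Z/2<z\le Z$.

**Step 4: Every $z_s$ is at least $0.95z$.** Suppose $z_s<0.95z$, and choose $s'$ with $z_{s'}=z$. On $x+(0.95z,z)v$ we have $\Delta_s=a_s$ and $\Delta_{s'}=b_{s'}$. By (1), Lemma 2 and Step 2,

$$|b_{s'}-a_{s'}|\le C\xi\quad\text{and}\quad|\Delta_{s'}-a_T|\le C\xi\quad\text{on }I.\tag{7}$$

If $\sigma\le\tau$, then (6) and (7) make the query at $x$ a hit. This settles flat groups, where $\sigma\le\tau$ always holds.

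Suppose instead that $\sigma>\tau$. The group is then parallel, and $\xi=\eta\sigma\ge\eta\tau\ge\varepsilon$. At the queried points of $x+(Z,3Z]v$, the true gap $\Delta$ is within $\xi$ of $a_T$. One of the two functions in (C1) equals $\Delta$ at half or more of those queried at scale $Z$.

The segment $I$ has length at most $r^2/\eta^2$. So Lemma 2 and (C1) show that $a_T$ is within $C\xi$ of an affine function on $I$. By (7), $a_T\ge-C\xi$ on $I$. By (6), $|a_T(x)|\le C\xi$.

An affine function with these two properties is bounded by $C\xi$ on $I$, because $x$ lies a quarter of the way along $I$. Hence $\sigma\le C\eta\sigma$, again a contradiction.

**Step 5: The boundary excludes $x$.** We now have $\phi_s(x+z_sv)=0$ and $0.95z\le z_s\le z$ for all $s$. By (3),

$$-1.05Rz\le\phi_s(x)\le-0.95Rz .$$

Then (5) gives $\phi_t(x)\le-0.75Rz+C\eta\varepsilon<c_0\varepsilon$ for small $\eta$. This contradicts the definition of a challenger. ∎

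### A.3 Cutting a Body

**Lemma 4.** *For each $\theta\in(0,1)$ there is $\zeta>0$ with the following property. Let $p$ satisfy $\sup_\Omega|p|=1$ and be within $\zeta$ of a polynomial of degree at most three on $\Omega$. Then the set*

$$\{X\in B(0,d):\ p(X)\le\zeta,\ \ p\ge0\text{ on }B(X,\theta/2)\}$$

*lies in a slab of width $\theta$.*

*Proof.* A set lying in no such slab contains $d+1$ points, each at distance at least $\theta/2$ from the affine hull of its predecessors. If the lemma fails for a sequence $\zeta\to0$, compactness gives a nonzero polynomial of degree at most three with $d+1$ affinely independent zeros, all of which are local minima.

Write it as a homogeneous cubic in the barycentric coordinates $t_0,\dots,t_d$ of these zeros. Its value and gradient vanish at each vertex, so it has no terms $t_i^3$ or $t_i^2t_j$. It is therefore $\sum_{i<j<l}c_{ijl}t_it_jt_l$.

At vertex $i$, use the other $d$ barycentric coordinates as local coordinates. The quadratic part has zero diagonal, and its other coefficients are the $c_{ijl}$ involving $i$. It is also positive semidefinite, so it vanishes. All coefficients are thus zero, a contradiction. ∎

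**Lemma 5.** *Under (C1), the cover in step 3 of Algorithm 1 exists.*

*Proof.* If any steep challenger is alive, fix one, with hypothesis $h_0$ and functions $a_0,b_0,\phi_0$. In the coordinates of $K$, take as the first slab

$$S_0=\{x:\ |\phi_0(0)+\nabla\phi_0(0)\cdot x|\le\theta m_{h_0}\}.$$

Let $(h,X)$ be alive and steep, with $X\notin S_0$. By (4), $\phi_0$ has no zero in $B(X,\theta/2)$. On that ball $\Delta_{h_0}$ equals a single function $p\in\{a_0,b_0\}$, which is therefore nonnegative there.

Move from $X$ by $\theta/4$ in the direction of $\nabla\phi(0)$. By (4), $\phi>0$ on the ball of radius $\theta/8$ about the resulting point. Put $\sigma=\sup_\Omega|a|>\tau$. At the grid points of this smaller ball, both $p$ and $\Delta$ are within $\eta\sigma$ of $a$, by (1).

By Lemma 2, both $p$ and one of the functions in (C1) are within $C_\theta\eta\sigma$ of $a$ on $\Omega$. Consequently $\sup_\Omega|p|\ge\sigma/2$, and $p$ is within $C_\theta\eta\sigma$ of a polynomial of degree at most three. Also

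$$p(X)\le\varepsilon/3+C_\theta\eta\sigma\le C'_\theta\eta\sigma .$$

For small $\eta$, Lemma 4 places $X$ in a slab that depends only on $p$. The two choices of $p$ give the other two slabs. ∎

### A.4 Proof of Proposition 1

**Step 1: A good point yields many true challengers.** Suppose $\Delta(x)\le\varepsilon/4$. If $|\psi(x)|<1/(2L)$, then $|\nabla\psi(x)|\ge1/(2L)$, and we move a distance $c\varepsilon$ along $\pm\nabla\psi(x)$ into the piece containing $x$. Otherwise we stay at $x$. In both cases we obtain a ball $B$ of volume $c_1\varepsilon^d$ on which $\Delta\le\varepsilon/3$ and $|\psi|\ge c_0\varepsilon$. This fixes $c_0$.

For each $X\in B\cap Q$, the true gap supplies a challenger. Take $(a,b,\phi)=(u-g_\pm,u-g_\mp,\pm\psi)$ with the sign of $\psi(X)$. If $|\nabla\psi(x_Q)|<1/(2L)$, then the boundary misses $Q^+$, and we take instead $b=a$ and $\phi(y)=1+(y-x_Q)_1$. This challenger is always alive.

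**Step 2: Parts (a) and (b).** A child has volume at most $C\theta$ times that of its parent. Let $H$ be the least integer with $(3C\theta)^H<c_1\varepsilon^d$. For $\theta$ small in terms of $\gamma$, the number of processed bodies is at most $3^H\le C_\gamma\varepsilon^{-\gamma}$. Together with Lemma 1 and the choices of $T$ and $J$, this proves (a).

In a cleared cube, a true challenger is never in a parallel or flat group, since it would survive. It is therefore steep at every processed body containing its point, and passes to a child. If cleared cubes partition the torus, the bodies of depth $H$ must cover $B$ up to a null set. Their total volume is less than $c_1\varepsilon^d$, so $B$ cannot exist. This proves (b).

**Step 3: Part (c).** Under (C1), apply Lemmas 3 and 5.

Under (C2), put $\Lambda=\sup_{Q^+}\Delta$. At the root no challenger is parallel. As in Lemma 5, each has $\phi>0$ on some ball of radius $\theta/8$ in $\Omega$. If it survives the grid queries, then (1) and Lemma 2 give $|a-\Delta|\le C_\theta\eta\Lambda$ on $\Omega$. Hence $a(X)\ge\Lambda/4>\varepsilon$, which is impossible. So no challenger survives, and the cube is cleared. ∎

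## Appendix B. Regret Analysis

### B.1 Counting the Expensive Cubes

If $\beta\le4$, then $k\le3$ and $r^4\le\varepsilon$. The true pieces have Lipschitz gradients, so their affine error on the segments in (C1) is at most $Cr^4/\eta^4$. Thus (C1) holds on every cube at threshold $\tau_0$, once $A$ is large in terms of $\eta$.

For the rest of this subsection assume $\beta>4$. Call $Q$ a *boundary cube* if the boundary meets $Q^+$. Otherwise call it a *valley cube* if

$$\Lambda:=\sup_{Q^+}\Delta>4\varepsilon\quad\text{and}\quad\inf_{Q^+}\Delta<\Lambda/2 .$$

A cube of neither type never fails. Either (C2) holds, or $\Lambda\le4\varepsilon$ and (C1) holds with zero as the approximating function.

For a true piece $G\in\{u-g_+,u-g_-\}$, define

$$\ell(x)=\max_{1\le j\le k}|\nabla^jG(x)|^{1/(\beta-j)}\le C .$$

Taylor's theorem gives, for $1\le j\le k$ and $|y-x|\le t$,

$$|\nabla^jG(y)-\nabla^jG(x)|\le C\sum_{i=j+1}^k\ell(x)^{\beta-i}t^{i-j}+Ct^{\beta-j}.\tag{8}$$

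For a valley cube on which $\Delta=G$, put $\ell_Q=\max(r,\ell(x_Q))$. For a boundary cube put $\ell_Q=1$. In both cases, the second and fourth derivatives of the relevant pieces are at most $C\ell_Q^{\beta-4}$ on $Q^+$. So, for $A$ large, (C1) holds whenever

$$\tau\ge A\big(\varepsilon+\ell_Q^{\beta-4}r^4\big).\tag{9}$$

**Lemma 6.** *Among the dyadic cubes of side $r\le\rho$, at most $C\ell^{-1}r^{1-d}\log(2/\varepsilon)$ are boundary or valley cubes with $\ell\le\ell_Q<2\ell$.*

*Proof.* Near each zero, $\psi$ increases at a constant rate in some fixed direction on a ball of constant radius. Hence $\{|\psi|\le Cr\}$ has volume $O(r)$, and there are $O(r^{1-d})$ boundary cubes.

For valley cubes, treat the two pieces separately. If $\ell\le Cr$, the total count $r^{-d}$ suffices. So assume that $\ell/r$ exceeds a large constant, and put $\Phi=\log(\varepsilon+\max(G,0))$.

**Step 1: Each valley cube carries variation.** On $Q^+$, the function $G$ is within $\eta\varepsilon$ of a polynomial bounded by $2\Lambda$. That polynomial is $C\Lambda/r$-Lipschitz. So $Q^+$ contains two balls of radius $cr$, with $G\ge0.9\Lambda$ on one and $G\le0.6\Lambda$ on the other. The values of $\Phi$ on these balls differ by at least a constant. The $L^1$ Poincaré inequality gives

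$$\int_{Q^+}|\nabla\Phi|\ge cr^{d-1}.$$

**Step 2: The available variation is bounded.** Let $x$ be the center of one of the cubes being counted, and let $j$ attain the maximum defining $\ell(x)$. Then $|\partial_e^jG(x)|\ge c\ell^{\beta-j}$ for all $e$ in a spherical cap of constant radius. Choose $d$ unit vectors in the cap whose determinant is at least $c$ in absolute value.

By (8), the $j$th derivatives in these directions do not vanish on $B(x,c_2\ell)$, for a small constant $c_2$. By Rolle's theorem, $G$ has at most $k$ monotone pieces on every chord of that ball in these directions. The variation of $\Phi$ on each chord is therefore at most $C\log(2/\varepsilon)$. Integrating over chords gives

$$\int_{B(x,c_2\ell)}|\nabla\Phi|\le C\ell^{d-1}\log(2/\varepsilon).$$

A maximal $c_2\ell/2$-separated set of centers has $O(\ell^{-d})$ elements, and its balls cover all the sets $Q^+$ being counted. Those sets have bounded overlap. Comparing the two steps proves the lemma. ∎

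### B.2 Proof of the Upper Bound in Theorem 1

By (2) and Proposition 1(a), a test with threshold $\tau$ has regret $\lesssim\varepsilon^{-2-\gamma}\tau\log(1/r)$. We show that the thresholds of all tests in a phase sum to $\lesssim\varepsilon^{1-D}$.

The initial tests contribute $\rho^{-d}\tau_0\lesssim\varepsilon^{1-d/\beta}$. If $\beta\le4$ there are no others, so assume $\beta>4$.

**Step 1: Dimensions $d\le5$.** By (9), a failing cube has $\ell_Q^{\beta-4}r^4>\varepsilon$. Thus $r\ge c\varepsilon^{1/4}$, and splitting ends after logarithmically many levels. Since $r\le\ell_Q$, we also have $\ell_Q>\varepsilon^{1/\beta}$.

For fixed dyadic $r$ and $\ell$, Lemma 6 bounds the number of failures with $\ell\le\ell_Q<2\ell$ by

$$\lesssim\ \ell^{-1}\big(\ell^{\beta-4}/\varepsilon\big)^{(d-1)/4}.$$

This is a power of $\ell$, so it is largest at an end of the range $c\varepsilon^{1/\beta}\le\ell\le C$. The two end values have orders $\varepsilon^{-d/\beta}$ and $\varepsilon^{-(d-1)/4}$. There are therefore $\lesssim\varepsilon^{-D}$ tests, each with threshold $\tau_0$.

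**Step 2: Dimensions $d>5$.** Here $r=\rho$. By (9), doubling adds $\lesssim\varepsilon+\ell_Q^{\beta-4}\rho^4$ to the sum for each boundary or valley cube. Lemma 6 bounds the total by

$$
\lesssim\ \varepsilon\rho^{-d}+\sum_{\substack{\ell\text{ dyadic}\\ \rho\le\ell\le C}}\ell^{\beta-5}\rho^{5-d}
\ \lesssim\ \rho^{\beta-d}+\rho^{5-d}\ \lesssim\ \varepsilon^{1-D}.
$$

**Step 3: Summing the phases.** Each phase thus has regret $\lesssim\varepsilon^{-1-D-\gamma}$. Proposition 1(b) shows that it preserves the bracket. Run phases until $\varepsilon\le n^{-1/(D+2)}$ and then play $\hat x$, stopping whenever round $n$ is reached. The phase bounds form a geometric series, so

$$R_n\lesssim n^{(D+1+\gamma)/(D+2)}+n^{(D+1)/(D+2)} .$$

The logarithms are absorbed because $\gamma/(D+2)<\gamma$. ∎

### B.3 Proof of Theorem 2

In both parts we process only the root $K=Q$, where no challenger is parallel. Lemma 1 puts all challengers into logarithmically many groups, and we apply step 2 of Algorithm 1 to each group. A cube then uses polylogarithmically many queries. Once all challengers in all cubes are eliminated, Step 1 of Appendix A.4 shows that $\Delta>\varepsilon/4$ everywhere.

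**Part (a).** Take $\tau=4\varepsilon/\eta$, and keep only hypotheses with $|a-b|\ge\Gamma$ on $\{\phi=0\}$. The true challengers satisfy this restriction.

The proof of Lemma 3 uses flatness or (C1) only to contradict (7). Here $\xi\le C\eta$, and $I$ contains a zero of $\phi_{s'}$. So (7) contradicts the margin directly once $\eta$ is small in terms of $\Gamma$.

No test fails, and each phase has regret $\widetilde O(\varepsilon^{-1-d/\beta})$. Stopping at $\varepsilon\le n^{-\beta/(2\beta+d)}$ gives the claim.

**Part (b).** Take $\tau=\infty$. Every challenger is flat, so by Lemma 3 no test fails. A phase uses $\widetilde O(\varepsilon^{-2-d/\beta})$ samples. After $n$ samples the bracket has width $\widetilde O(n^{-\beta/(2\beta+d)})$, and we recommend $\hat x$. ∎

## Appendix C. Proof of Proposition 2

**Step 1: A testing bound.** Let $\mu_0$ have supremum $1/2$, and put $\Delta_0=1/2-\mu_0$. Let $\mu_w$ be a random alternative with supremum $1/2+\varepsilon$. Suppose it equals $\mu_0$ outside a set $S_w$ and differs from $\mu_0$ by at most $\varepsilon$. Assume

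$$\Pr_w(x\in S_w)\le p\,\big(1+\Delta_0(x)/\varepsilon\big)\quad\text{for all }x,\qquad p\le\tfrac18,\qquad pn\varepsilon^2\le\tfrac18.\tag{10}$$

We claim that every algorithm has regret at least $n\varepsilon/2$ on $\mu_0$ or on some $\mu_w$.

Suppose its regret on $\mu_0$ is at most $n\varepsilon$. If $N_w$ counts its samples in $S_w$, then (10) gives $\mathbb E_w\mathbb E_{\mu_0}N_w\le2pn$. By the chain rule, the laws of the transcript satisfy

$$\mathrm{KL}(P_{\mu_0}\|P_{\mu_w})\le\tfrac12\varepsilon^2\,\mathbb E_{\mu_0}N_w .$$

Pinsker's and Jensen's inequalities now give

$$\mathbb E_w\mathbb E_{\mu_w}N_w\le2pn+n\sqrt{pn\varepsilon^2/2}\le n/2 .$$

Under $\mu_w$, each sample outside $S_w$ has regret at least $\varepsilon$. This proves the claim.

In particular, suppose the first condition in (10) holds with $p=C\varepsilon^{q}$ for some $q>0$. Choosing $\varepsilon=cn^{-1/(q+2)}$ then gives regret at least $cn^{(q+1)/(q+2)}$ for large $n$.

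**Step 2: Part (a).** Fix a smooth function $\chi$ supported in the unit ball, with $0\le\chi\le1=\chi(0)$. In this appendix put $\rho=\varepsilon^{1/\beta}$. The bumps $\chi_w(x)=\varepsilon\chi((x-w)/\rho)$ have uniformly bounded $C^\beta$ norms.

Take $\mu_0=1/2$ and $\mu_w=\mu_0+\chi_w$, with $w$ uniform on $\mathbb T^d$. Step 1 applies with $q=d/\beta$. The same divergence bound shows that, averaged over $w$, a recommendation lies in $S_w$ with probability at most $1/2$. This gives simple regret at least $\varepsilon/2$.

**Step 3: Part (b).** Take

$$\mu_0(x)=\tfrac12-\tfrac14\sin^2(\pi x_d),$$

and let $w$ be uniform on the ridge $\{x_d=0\}$. Let $A_w$ be the closed ball of radius $1/4$ centered at $w-e_d/4$, and set

$$\mu_w=\mu_0+\chi_w\mathbf 1_{A_w},\qquad S_w=A_w\cap B(w,\rho).$$

The balls $A_w$ are defined by translates of one smooth periodic function with nonzero gradient on its zero set. So these rewards lie in $\mathcal F$ when $L\ge L_0(d,\beta)$. Also $\mu_w(w)=1/2+\varepsilon$.

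Only points with $x_d=-y$ for some $0\le y\le1/2$ can lie in $S_w$. For such a point, $\Delta_0(x)\ge y^2$. The section of $A_w$ at that height has radius at most $\sqrt y$. Therefore

$$\Pr_w(x\in S_w)\le C\min(\sqrt y,\rho)^{d-1}.$$

For $2\le d\le5$,

$$y^{(d-1)/2}=\varepsilon^{(d-1)/4}(y^2/\varepsilon)^{(d-1)/4}\le\varepsilon^{(d-1)/4}(1+y^2/\varepsilon).$$

For $d\ge5$,

$$\min(\sqrt y,\rho)^{d-1}\le y^2\rho^{d-5}=\varepsilon^{1+(d-5)/\beta}\,(y^2/\varepsilon).$$

In both cases Step 1 applies with $q=D_{\rm jump}$.

**Step 4: Part (c).** Take $\mu_w=\mu_0+\varepsilon\mathbf 1_{A_w}$ and $S_w=A_w$. Then $\Pr_w(x\in S_w)\le Cy^{(d-1)/2}$. For $d\le5$ the estimate of Step 3 is unchanged. For $d\ge5$ use $y^{(d-1)/2}\le y^2$. Step 1 applies with $q=\min\{(d-1)/4,1\}$, which gives the stated exponent. ∎
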